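# How many rankings does an error-driven phonotactic learner need? A sharp threshold for reversible faithfulness constraints

Claude

*Autonomous unpublished manuscript*

An error-driven learner of phonotactics hears licit forms and changes its grammar only when it fails on one of them. If it ever accepts the whole target language together with some illicit form, nothing will correct it. Within Optimality Theory (OT; Prince and Smolensky 2004), Magri (2013a) gives conditions under which a simple learner avoids this trap. They require the target to be $\mathscr F$-*simple*, meaning that the relative ranking of the faithfulness constraints is irrelevant to it. Section 1 reviews that model.

The model holds one grammar at a time. A learner could instead hold several rankings and accept a form only if all of them do. This paper asks how many rankings are needed to learn *every* language of a typology with few errors. Section 2 makes the question precise and relates it to earlier work.

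Suppose there are $m$ markedness constraints and $f$ faithfulness constraints. I keep Magri's three assumptions on the typology and add that faithfulness is *reversible*: a mapping and its inverse violate the same faithfulness constraints, as is the case for IDENT. For fixed $f$, and in the worst case over such typologies, the answer is exactly

$$\binom{f}{\lfloor f/2\rfloor}.$$

That many constraint demotion learners, run side by side, learn every language with at most $(2^f-1)m^2$ errors. With one ranking fewer, there is a countably infinite typology on which any deterministic error-driven learner that learns every language makes $\Omega(2^m/\sqrt m)$ errors. This holds whatever its memory and computing power, and up to the factor $\sqrt m$ it is no better than what one ranking can achieve. Section 3 describes the successful learner. Section 4 states the result as theorem 2, in a more general form, and section 5 proves it.

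Reversibility cannot be dropped. With only MAX and DEP as faithfulness constraints, $2^m-1$ errors can be unavoidable, however many rankings are held. This is part of theorem 3, proved in section 6. Section 7 concludes.

## 1. The EDRA model and its typological assumptions

A typology consists of a countable set of forms, a candidate set for each form, a set $\mathscr M$ of $m\ge1$ markedness constraints, and a set $\mathscr F$ of $f\ge1$ faithfulness constraints. A constraint $C$ assigns a non-negative integer $C(x,y)$ to each candidate $[y]$ of $/x/$. For a markedness constraint this number depends only on $y$ and is written $C(y)$. For a faithfulness constraint, $C(x,x)=0$.

Rankings are total. A form is *licit* under a ranking if it is an optimal candidate of some underlying form. I also say that the ranking *accepts* it. The accepted forms make up the *language* of the ranking. The following assumptions are those of Magri (2013a), who takes the first from Tesar (2008).

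**Assumption 1 (Surface-orientedness)** *Underlying and surface forms come from the same set, each form is a candidate of itself, and every ranking maps each of its licit forms to itself.* ■

**Assumption 2 ($\mathscr F$-discernibility)** *Each candidate $y\neq x$ of $/x/$ violates some faithfulness constraint.* ■

**Assumption 3 (Symmetry)** *If $y$ is a candidate of $/x/$, then $x$ is a candidate of $/y/$.* ■

A candidate $y\ne x$ of $/x/$ is compared with the faithful candidate through the differences in (1).

(1) $\quad\Delta_C(x,y)=C(x,y)-C(x,x)$

Taking the faithful candidate as the intended winner, call $C$ *winner-preferring* if $\Delta_C(x,y)>0$ and *loser-preferring* if $\Delta_C(x,y)<0$. No faithfulness constraint is loser-preferring, and by assumption 2 at least one is winner-preferring. Say that $y$ *defeats* $x$ under a ranking if the highest constraint with $\Delta_C(x,y)\neq0$ is loser-preferring. By assumption 1, a ranking accepts $x$ exactly when no candidate defeats $x$.

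An *error-driven ranking algorithm* (EDRA) stores a numerical value $\theta(C)$ for each constraint and ranks the constraints by decreasing value. I break ties by a fixed order. Only the demotion rule of Tesar and Smolensky (1998) will be needed.

(2) If the current ranking rejects the incoming form $x$:

  a. choose a candidate $y$ that defeats $x$;

  b. subtract 1 from the value of each *undominated* loser-preferring constraint, that is, each one whose value is at least that of every winner-preferring constraint.

The choice in (2a) can be made by any fixed rule. Each update demotes at least one markedness constraint, and the faithfulness constraints never move.

## 2. The problem of the number of rankings

A language is $\mathscr F$-simple if it is generated by every total refinement of some partial ranking in which no two faithfulness constraints are comparable. The guarantee for these languages also covers EDRAs that promote constraints.

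**Theorem 1 (Magri 2013a)** *Under assumptions 1–3, train a convergent EDRA on an $\mathscr F$-simple language until it converges, with the markedness constraints starting at $\theta^{\rm init}$ and the faithfulness constraints at $0$. If no faithfulness constraint ever rises above $\theta^{\rm init}-m$, the final ranking generates exactly the target language.* ■

Magri (2014) studies how to keep the faithfulness constraints low, and Magri and Kager (2015) study the choice of the loser. For arbitrary typologies, finding a consistent ranking with a smallest language is NP-hard (Magri 2013b). Prince and Tesar (2004) and Hayes (2004) trace the difficulty to the relative ranking of the faithfulness constraints. Magri (2013a) reports, citing a manuscript, that the problem becomes easy under mild assumptions when that relative ranking is given. Here it is not given, but the learner may hold more than one ranking.

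I use a version of Gold's (1967) framework. A *text* for a language $L$ is an infinite sequence of forms of $L$ in which each form of $L$ occurs infinitely often. A *learner* is any function from finite sequences of forms to sets of forms, its *hypotheses*. Learners are thus deterministic, but they may know the typology and remember all their data, and they need not be computable. An *error* occurs when the incoming form lies outside the current hypothesis.

(3) a. A learner is *error-driven* if its hypothesis changes only upon an error.

  b. It is *sound* if, on every text for every language $L$ of the typology, its hypothesis equals $L$ from some point on.

  c. It *uses $k$ rankings* if each of its hypotheses is the intersection of at most $k$ languages of the typology.

The problem is to find the least $k$ for which a sound error-driven learner can keep the number of errors polynomial in $m$.

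Intersecting hypotheses is an old remedy against overgeneralization. The closure algorithm intersects all those consistent with the data (see Natarajan 1987). Ben-David et al. (2026) show that going outside the target class makes more classes PAC-learnable from positive data. For learning from both positive and negative data, Hanneke et al. (2021) study how the number of errors depends on the hypotheses allowed. I know of no earlier work on the number of rankings in (3c).

## 3. Faithfulness profiles and committees of EDRAs

Consider the voicing typology of Lombardi (1999) and Prince and Tesar (2004), as presented in Magri (2013a). The forms are *pa, ba, sa, za, apsa, apza, absa, abza*, and candidates differ only in voicing. The constraints $F_1$ and $F_2$ are IDENT constraints for voicing in stops and in fricatives. The constraints $M_1$ and $M_2$ ban voiced stops and voiced fricatives, and AGREE bans clusters that disagree in voicing. The ranking (4a) generates the language (4b).

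(4) a. $\text{AGREE}\gg F_1\gg M_2\gg F_2\gg M_1$

  b. { pa, ba, sa, apsa, abza }

This language is not $\mathscr F$-simple. Excluding *za* requires $M_2\gg F_2$, and then *apsa* defeats *abza* unless $F_1\gg M_2$. The mirror-image language, with *za* in place of *ba*, requires $F_2\gg F_1$.

This suggests running two EDRAs, one for each order of $F_1$ and $F_2$. The one with the wrong order will accept too much, but the other can veto its mistakes. Running one EDRA per order would take $f!$ of them in general. Far fewer suffice, because different illicit forms can be vetoed by different EDRAs, none of which needs to have the target's order.

The *profile* of a candidate $y\neq x$ of $/x/$ is the set of faithfulness constraints it violates.

(5) $\quad P(x,y)=\{F\in\mathscr F: F(x,y)>0\}$

Let $\mathscr P$ be a non-empty family of non-empty subsets of $\mathscr F$ that contains every profile. An *antichain* is a family of sets none of which includes another. The *width* $w$ of $\mathscr P$ is the size of its largest antichain. By Dilworth's (1950) theorem, $\mathscr P$ can be partitioned into $w$ chains under inclusion.

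Assign one EDRA to each chain $B_1\subsetneq\dots\subsetneq B_r$ of such a partition. Its initial values are given in (6), where $h(F)$ is the number of sets in the chain that do not contain $F$.

(6) $\quad\theta(M)=mr$ for $M\in\mathscr M$, $\qquad\theta(F)=m\,h(F)+\tfrac12$ for $F\in\mathscr F$

These $w$ EDRAs are the *members* of the *committee*. Each receives every form and applies (2) independently of the others. The committee's hypothesis is the set of forms that all members accept. It is an error-driven learner that uses $w$ rankings and stores no forms.

In the example, the chains can be $\{F_2\}\subsetneq\{F_1,F_2\}$ and $\{F_1\}$. The first member keeps $F_1$ at 3.5 and $F_2$ at 0.5, and starts the markedness constraints at 6. The second keeps $F_2$ at 3.5 and $F_1$ at 0.5, and starts them at 3.

## 4. The threshold for reversible faithfulness constraints

The proof of theorem 1 compares the mapping of $x$ to $y$ with the mapping of $y$ to $x$. Magri (2013a, footnote 3) observes that this comparison would break down for constraints such as MAX and DEP. His proof is unaffected, since in the $\mathscr F$-simple case all faithfulness constraints are ranked too low to interfere. For arbitrary languages I need a further assumption.

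**Assumption 4 (Reversibility)** *If $x$ and $y$ are distinct candidates of each other, then $P(x,y)=P(y,x)$.* ■

This holds when candidates differ only in feature values and the faithfulness constraints are ordinary IDENT constraints. Call a typology a *$\mathscr P$-typology* if it satisfies assumptions 1–4 and all its profiles belong to $\mathscr P$.

**Theorem 2** *Let $\mathscr P$ be a non-empty family of non-empty subsets of $\mathscr F$, of width $w$.*

***(a)** On every $\mathscr P$-typology, the committee of $w$ EDRAs is sound and makes at most $|\mathscr P|\,m^2$ errors on any text.*

***(b)** Suppose that $\mathscr P$ is closed under unions, $w\ge2$, and $m>f$. There is a countably infinite $\mathscr P$-typology with $m$ markedness constraints on which every sound error-driven learner that uses $w-1$ rankings makes, on some text, at least the following number of errors.*

(7) $\quad\displaystyle\binom{m-f}{\lfloor (m-f)/2\rfloor}$

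***(c)** On every $\mathscr P$-typology, some sound error-driven learner uses one ranking and makes fewer than $2^{m+f}$ errors on any text.* ■

If the profiles are unrestricted, $\mathscr P$ consists of all non-empty subsets of $\mathscr F$. Its width is $\binom f{\lfloor f/2\rfloor}$ by Sperner's (1928) theorem. For fixed $f$, the best achievable number of errors with $k$ rankings, in the worst case over typologies satisfying assumptions 1–4, is therefore as in (8).

(8)

| Number of rankings | Number of errors |
|---|---|
| $1\le k<\binom f{\lfloor f/2\rfloor}$ | between $\Omega(2^m/\sqrt m)$ and $O(2^m)$ |
| $k\ge\binom f{\lfloor f/2\rfloor}$ | $O(m^2)$ |

Already with two faithfulness constraints, a second ranking brings the number of errors down from exponential to quadratic. With four, five rankings are hardly better than one, and six are enough. (Sperner's bound and chain decompositions also appear in a different learning problem, language generation with bounded memory; see Kleinberg et al. 2026.)

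The general statement covers positional faithfulness. Suppose each of $t$ features has a general and a positional constraint, so that violating the positional one entails violating the general one. The possible profiles are closed under unions and form a product of $t$ three-element chains, less its bottom element. The middle level of a product of chains is a largest antichain (de Bruijn et al. 1951). For $t=1,2,3$ the threshold is therefore 1, 3, 7, against 2, 6, 20 for the same number of unrelated constraints.

The next theorem shows that the factor $|\mathscr P|$ in theorem 2(a) cannot be removed, and neither can assumption 4. It places no restriction on the learner's hypotheses.

**Theorem 3** *Let $m\ge1$.*

***(a)** If $\mathscr P$ is closed under unions, there is a finite $\mathscr P$-typology with $m$ markedness constraints on which every sound error-driven learner makes at least $|\mathscr P|\,m$ errors on some text.*

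***(b)** There is a finite typology with $m$ markedness constraints and $\mathscr F=\{\mathrm{MAX},\mathrm{DEP}\}$, satisfying assumptions 1–3, on which every sound error-driven learner makes at least $2^m-1$ errors on some text. This holds even if soundness is required only for languages generated with $\mathrm{MAX}\gg\mathrm{DEP}$.* ■

## 5. Proof of theorem 2

### 5.1. The committee is sound

Fix a target ranking, its language $L$, and a text for $L$. Consider the member with chain $B_1\subsetneq\dots\subsetneq B_r$. Its markedness values are integers that start at $mr$. A markedness constraint with value 0 is never demoted, because some faithfulness constraint is always winner-preferring and has value at least $\frac12$. The member thus makes at most $m^2r$ updates.

Every error of the committee causes some member to update, and the lengths of the chains sum to $|\mathscr P|$. Hence there are at most $|\mathscr P|\,m^2$ errors. Every form of $L$ occurs again after the last error, so in the final state each member accepts all of $L$.

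It remains to show that each form outside $L$ is vetoed. The following lemma adapts Tesar and Smolensky's (1998) bound on how far a constraint can fall. It applies even when the member orders the faithfulness constraints differently from the target.

**Lemma 1** *If a markedness constraint dominates all of $B_s$ in the target ranking, it dominates all of $B_s$ in the member's ranking at all times.* ■

*Proof.* A faithfulness constraint $F$ belongs to $B_s$ exactly when $h(F)<s$. Thus (6) gives (9).

(9) $\quad\theta(F)\le m(s-1)+\frac12$ if $F\in B_s$, $\qquad\theta(F)\ge ms+\frac12$ if $F\notin B_s$

Let $M_1\gg M_2\gg\cdots$ be the markedness constraints that dominate all of $B_s$ in the target, in their target order. I claim that (10) holds at all times.

(10) $\quad\theta(M_t)\ge ms-t+1$ for every $t$

It holds initially, since $r\ge s$. Suppose that it first fails at an update on some form of $L$. Just before that update, some $M_t$ has value exactly $ms-t+1$ and is an undominated loser-preferring constraint.

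The target accepts the form, so it ranks some winner-preferring constraint $C$ above $M_t$. This $C$ is not in $B_s$, since the target ranks $B_s$ below $M_t$. It is therefore either a faithfulness constraint outside $B_s$ or some $M_{t'}$ with $t'<t$. By (9) in the first case and (10) in the second, $\theta(C)>\theta(M_t)$. So $M_t$ was not undominated, a contradiction.

As $t\le m$, (10) gives $\theta(M_t)\ge m(s-1)+1$. By (9), this exceeds the value of every constraint in $B_s$. □

Now take $x\notin L$, and let $y$ be an optimal candidate of $/x/$ under the target. Then $y\in L$, and $y$ defeats $x$ under the target. Put $B=P(x,y)$. The target's highest constraint with $\Delta_C(x,y)\neq0$ is loser-preferring. It is thus a markedness constraint $M$ that dominates all of $B$. Consider the member whose chain contains $B$. By lemma 1, its final ranking also has $M$ above all of $B$.

The last step is Magri's (2013a, section 5) reversal of the comparison. By assumptions 3 and 4, $x$ is a candidate of $/y/$ with the same profile $B$. So the constraints with $\Delta_C(x,y)\ne0$ are exactly those with $\Delta_C(y,x)\neq0$. They are the elements of $B$ and the markedness constraints that distinguish $x$ from $y$.

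Let $C$ be the highest of them in the member's final ranking. Since $M$ is among them and dominates $B$, the constraint $C$ is a markedness constraint. Since the member accepts $y$, we have $C(y)<C(x)$. Hence $y$ defeats $x$ under the member's ranking, and $x$ is vetoed. This proves part (a).

### 5.2. Typologies built on forests

The lower bounds need typologies that satisfy assumption 1. I use a known sufficient condition (see Magri 2018), with its proof included for completeness.

**Lemma 2** *Suppose that candidacy is an equivalence relation and that $F(x,z)\le F(x,y)+F(y,z)$ for every $F\in\mathscr F$ and all $x,y,z$ in one class. Then assumption 1 holds.* ■

*Proof.* Let $y$ be optimal for $/x/$, and suppose that $z$ defeats $y$. Every constraint satisfies $C(x,z)-C(x,y)\le\Delta_C(y,z)$. Listed in ranking order, the right-hand sides form a lexicographically negative vector. Hence so do the left-hand sides, and $z$ is a better candidate of $/x/$ than $y$, a contradiction. □

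Take a forest in which each edge carries a set from a union-closed family $\mathscr P$. Let the forms be the vertices, and let the candidates of a vertex be all vertices of its tree. Put $F(x,y)=1$ if $F$ belongs to a set carried on the path from $x$ to $y$, and $F(x,y)=0$ otherwise.

Each profile is the union of the sets along a path. It is thus non-empty, reversible, and in $\mathscr P$. The path from $x$ to $z$ lies within the union of the paths from $x$ to $y$ and from $y$ to $z$, so lemma 2 applies. Any choice of markedness constraints therefore yields a $\mathscr P$-typology. Each $F$ is in fact an IDENT constraint for a many-valued feature, whose values are the components left when the edges carrying $F$ are removed.

### 5.3. One ranking fewer is not enough

The plan is to build $w$ families of target languages. A ranking that accepts a certain set $X$ of forms will be able to guard against overshooting only one of these families. A learner with $w-1$ rankings must then keep rejecting part of $X$ until the data have ruled out an entire family.

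Fix an antichain of size $w$ in $\mathscr P$ and call its elements *colors*. Put $n=m-f$, and call the $\lfloor n/2\rfloor$-element subsets of $\{1,\dots,n\}$ *labels*. The number $K$ of labels is the binomial coefficient (7). The forest is defined in (11).

(11) a. For each color $B$ and label $J$ there is a *root* $x_{B,J}$. It has a single child, which has color $B$ and label $J$. Roots have no color or label of their own.

  b. A vertex of color $B$ has one child of color $B'$ and label $J'$ for every color $B'\neq B$ and every label $J'$.

  c. The edge from a parent to a child carries the child's color.

  d. For each unordered pair of distinct colors $B,B'$ there is a separate tree with two uncolored vertices, a *marked* and an *unmarked anchor*. Its edge carries $B\cup B'$.

Let $X$ be the set of roots and anchors, and let $Z_B$ be the set of vertices of color $B$. The set $X$ and the sets $Z_B$ partition the forms.

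The $m$ markedness constraints are $M_1,\dots,M_n$ and one constraint $N_F$ for each $F\in\mathscr F$. Marked anchors violate each of them once, and unmarked anchors violate none. On the rooted trees they are defined in (12).

(12) a. $M_j(v)$ is the number of colored vertices on the path from the root to $v$, including $v$, whose label does not contain $j$.

  b. $N_F(v)=0$ if $v$ has a color that contains $F$, and $N_F(v)=1$ otherwise.

Thus (13) holds whenever $v$ is a child of $u$ with color $B$ and label $J$.

(13) a. $\Delta_F(u,v)$ is 1 if $F\in B$ and 0 otherwise.

  b. $\Delta_{M_j}(u,v)$ is 1 if $j\notin J$ and 0 otherwise.

  c. $\Delta_{N_F}(u,v)\le0$ for all $F\in B$, with strict inequality for some $F\in B$.

For the strict inequality in (13c), take any $F\in B$ if $u$ is a root. If $u$ has color $B'$, take $F\in B\setminus B'$, which exists because the colors form an antichain.

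Given a ranking, let $D$ be the set of faithfulness constraints ranked below its highest markedness constraint. A candidate $v$ can defeat $u$ only if $P(u,v)\subseteq D$. Otherwise the highest constraint with a non-zero difference is a faithfulness constraint. Say that the ranking is *confined to* the color $B$ if $D$ includes no color other than $B$ as a subset.

**Lemma 3** *Under a ranking confined to $B$, a form $u\notin Z_B$ can be defeated only by one of its own children of color $B$.* ■

*Proof.* If $v$ defeats $u$, every edge on the path between them carries a subset of $D$. That excludes anchor edges, whose sets include two colors, and edges of any color but $B$. Since $u\notin Z_B$, the path cannot begin by going to the parent of $u$. It thus goes to a child of color $B$. That child has no children of color $B$, so the path ends there. □

The target languages are as follows. Let $L_{B,J}$ be the language of the ranking (14), with any fixed order inside each block.

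(14) $\quad\mathscr F\setminus B\ \gg\ \{M_j:j\in J\}\ \gg\ \{N_F:F\in B\}\ \gg\ B\ \gg\ $ all other constraints

**Lemma 4** *Outside $Z_B$, the language $L_{B,J}$ consists of exactly the forms of $X$ other than $x_{B,J}$.* ■

*Proof.* The ranking (14) has $D=B$, so it is confined to $B$. Let $u\notin Z_B$, and let $v$ be a child of $u$ with color $B$ and label $J'$. The first block of (14) does not distinguish them.

If $J'\neq J$, there is some $j\in J\setminus J'$, because all labels have the same size. By (13b), the second block contains a winner-preferring constraint and no loser-preferring one. So $v$ does not defeat $u$.

If $J'=J$, the second block does not distinguish them either. By (13c), the third block makes $v$ defeat $u$.

By lemma 3, then, $u$ is rejected exactly when it has a child of color $B$ and label $J$. This is the case for every colored vertex outside $Z_B$, and within $X$ only for $x_{B,J}$. □

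**Lemma 5** *A ranking that accepts all of $X$ is confined to some color. If it is confined to $B$, it accepts every form outside $Z_B$.* ■

*Proof.* If $D$ included two colors, the corresponding marked anchor would be defeated by its unmarked partner. So $D$ includes at most one color, which gives the first claim.

Now let the ranking be confined to $B$. Let $u\notin Z_B$, and let $v$ be a child of $u$ with color $B$ and label $J$. Let $y$ be the child of the root $x_{B,J}$. Then (15) holds for every constraint $C$.

(15) $\quad\Delta_C(u,v)\ge\Delta_C(x_{B,J},y)$

For the faithfulness constraints and the $M_j$, the two sides are equal by (13a) and (13b). For $N_F$, we have $N_F(v)=N_F(y)$ and $N_F(u)\le1=N_F(x_{B,J})$.

The ranking accepts $x_{B,J}$, so the right-hand sides of (15), in ranking order, form a lexicographically positive vector. Hence so do the left-hand sides, and $v$ does not defeat $u$. By lemma 3, $u$ is accepted. □

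The proof ends with an adversary argument, of the kind familiar from lower bounds for equivalence queries (Angluin 1990; Hanneke et al. 2021). Take a sound error-driven learner that uses $w-1$ rankings. Suppose that it has received fewer than $K$ forms, all from $X$. I claim that its hypothesis $H$ omits some form of $X$.

Suppose instead that $X\subseteq H$. Each of the at most $w-1$ rankings that define $H$ then accepts all of $X$. By lemma 5, choose for each of them a color to which it is confined. Some color $B$ is not chosen. The set $Z_B$ is disjoint from $Z_{B'}$ for every chosen $B'$, so lemma 5 shows that all these rankings accept all of $Z_B$. Thus $X\cup Z_B\subseteq H$.

Of the $K$ roots $x_{B,J}$, at least one has not been presented. By lemma 4, the corresponding language $L_{B,J}$ contains all the data so far and is a proper subset of $H$. Continue the data with a text for $L_{B,J}$. The learner makes no further error and keeps $H$ forever, contradicting soundness. This proves the claim.

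We can therefore present, $K$ times in a row, a form of $X$ outside the current hypothesis. There are $wK>K$ roots, so some root has still not been presented. By lemma 4, the sequence is the beginning of a text for a language of the typology. This proves part (b).

The bound also holds if each ranking is replaced by a vector of ranking values with unresolved ties, which accepts a form when all its refinements do. Suppose such a vector accepts all of $X$. The refinement that breaks ties in favor of markedness has a set $D$ that includes the set $D$ of every other refinement. So all the refinements are confined to one and the same color, and the argument goes through. In particular, no choice of initial values or promotion amount lets a single EDRA escape the bound.

### 5.4. What one ranking can do

Consider a learner that stores the forms on which it has erred. Initially and after each error, it adopts a ranking whose language is minimal under inclusion among the languages of the typology that contain the stored forms.

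Suppose it errs on $x$, which is defeated by $y$. Let $I$ be the set of constraints from the top of its ranking down to and including the first one with $\Delta_C(x,y)\neq0$. The set $I$ contains a loser-preferring constraint and no winner-preferring one. Hence any ranking whose top $|I|$ constraints form the set $I$ rejects $x$.

All later rankings of the learner accept $x$, so no later error yields the same set $I$. There are thus fewer than $2^{m+f}$ errors. After the last one, the hypothesis includes the target, and by minimality it equals the target. This proves part (c).

## 6. Proof of theorem 3

Both parts use a standard observation. Given languages $L_0\subsetneq L_1\subsetneq\dots\subsetneq L_N$, an error-driven learner that is sound on them makes at least $N$ errors on some text for $L_N$. Indeed, present a text for $L_0$ until the hypothesis is $L_0$, continue with a text for $L_1$ until it is $L_1$, and so on. Each stage ends by soundness, and each stage after the first requires an error. It is therefore enough to construct long chains of languages.

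For part (a), list $\mathscr P$ as $B_1,\dots,B_q$ in order of non-increasing size, so that $B_i\not\subseteq B_s$ whenever $i<s$. For each $1\le t\le m$ and $1\le s\le q$, take a star with center $x_{t,s}$ and $s$ edges carrying $B_1,\dots,B_s$. The center violates $M_t$ once, and there are no other markedness violations. By section 5.2, this is a $\mathscr P$-typology.

The outer vertices of the stars are always accepted. The center $x_{t,s}$ is accepted exactly when each of $B_1,\dots,B_s$ contains a constraint ranked above $M_t$. Consider the ranking (16).

(16) $\quad\{M_{t+1},\dots,M_m\}\ \gg\ \mathscr F\setminus B_s\ \gg\ M_t\ \gg\ B_s\ \gg\ \{M_1,\dots,M_{t-1}\}$

It accepts $x_{t',s'}$ exactly when $t'<t$, or $t'=t$ and $s'<s$. A ranking with $\mathscr F\gg\mathscr M$ accepts everything. Together these rankings give a chain of $mq+1$ languages.

For part (b), let $N=2^m-1$. List the non-empty subsets of $\{1,\dots,m\}$ as $S_1,\dots,S_N$, by non-decreasing minimum and, for equal minima, by non-decreasing size. Write $\ell_s=\min S_s$.

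Take distinct segments $c_1,\dots,c_N,a_1,\dots,a_N$. For each $i\le N$, the strings $c_i$ and $c_ia_1,\dots,c_ia_i$ form a class of mutual candidates. MAX counts the segments of the underlying form that are absent from the candidate. DEP counts the segments of the candidate that are absent from the underlying form. Both satisfy the inequality of lemma 2, and distinct forms violate at least one of them, so assumptions 1–3 hold. The markedness constraints are defined in (17).

(17) $\quad M_j(c_i)=1,\qquad M_j(c_ia_s)=\begin{cases}0&\text{if } j=\ell_s\\ 1&\text{if } j\in S_s\setminus\{\ell_s\}\\ 2&\text{if } j\notin S_s\end{cases}$

For the underlying form $c_i$ and the candidate $c_ia_s$, the only loser-preferring constraint is $M_{\ell_s}$. The winner-preferring constraints are DEP and the $M_j$ with $j\notin S_s$. For $1\le t\le N$, consider the ranking (18).

(18) $\quad\mathrm{MAX}\ \gg\ \{M_j:j\in S_t\setminus\{\ell_t\}\}\ \gg\ M_{\ell_t}\ \gg\ \mathrm{DEP}\ \gg\ $ all other constraints

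It accepts every two-segment form, because all unfaithful candidates of such a form violate MAX. It rejects $c_i$ for $i\ge t$, because $c_ia_t$ defeats it.

For $i<t$, consider a candidate $c_ia_s$ of $/c_i/$, so that $s<t$. If $\ell_s<\ell_t$, then $\ell_s\notin S_t$, and DEP dominates $M_{\ell_s}$. If $\ell_s=\ell_t$, the ordering by size provides some $j\in S_t\setminus S_s$, and the winner-preferring constraint $M_j$ dominates $M_{\ell_s}$. In neither case is $c_i$ defeated.

Thus (18) accepts $c_i$ exactly when $i<t$. A ranking with $\mathrm{MAX}\gg\mathrm{DEP}\gg\mathscr M$ accepts everything. This gives a chain of $2^m$ languages, all generated with MAX above DEP.

## 7. Conclusions

Under assumptions 1–4, plain constraint demotion learns every phonotactic pattern, provided enough copies are run and each has a veto. For a union-closed family of faithfulness profiles, the number of rankings needed to keep the worst-case number of errors polynomial in $m$ is exactly the width of the family. It does not depend on the number of markedness constraints.

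This refines the view of Prince and Tesar (2004) and Hayes (2004) that restrictiveness turns on the relative ranking of the faithfulness constraints. When those constraints are reversible, the learner never has to discover their ranking. It needs only, for each profile, one grammar that ranks that profile below the other faithfulness constraints. With MAX and DEP, an error-driven learner can need exponentially many errors even when it is told their ranking.

The lower bounds concern deterministic learners on artificial typologies, and a particular typology may need fewer rankings than its width. The committee also delivers only the set of licit forms, and no single ranking that generates it, so there is no conflict with the hardness result of Magri (2013b). I leave open whether the threshold changes when rankings are combined by a rule other than unanimity.
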